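# Highly Accurate Lipschitz Equilibrium Solvers Can Be Learned from One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

An amortized equilibrium solver, or *generator*, maps pseudo-games to action profiles and is trained to have low exploitability on random instances. We study Lipschitz generators for smooth concave pseudo-games that satisfy a uniform constraint qualification and whose payoffs and coupling constraints carry independent uniform noise. Neither monotonicity nor uniqueness is assumed. Let $\Lambda$ bound the dimensions, the regularity and Lipschitz constants, the inverse noise level and the inverse failure probability.

We prove that if the expected exploitability is below a threshold inverse quasi-polynomial in $\Lambda$, then one input-output pair of the generator suffices to compute, with high probability and in polynomial time, the generalized Nash equilibrium that it approximates on a fresh instance. We also prove that, outside a small set of instances, an output with exploitability at most $\Lambda^{-C\log\Lambda/\log\log\Lambda}$ is close to an exact equilibrium. This second threshold is optimal up to the constant $C$. For smooth exchange economies with random endowments, inverse polynomial excess demand suffices for both results.

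## 1 Introduction

Markets, shared networks and emission agreements are often modeled as *pseudo-games*, in which each player's feasible actions depend on what the others do. Their solutions, the *generalized Nash equilibria* (GNE), are hard to compute in the worst case. When many similar instances must be solved, one can hope to pay this cost once, during training. Goktas et al. (2023) pursue this idea with Generative Adversarial Equilibrium Solvers, which train a generator to minimize expected *exploitability*, the total gain available from unilateral deviations.

Their work raises two questions. The first is whether a good generator can be learned efficiently whenever one exists. Their training guarantee concerns stationary points of affinely parameterized models. Their sample bound grows with the metric entropy of the hypothesis class, which is exponential in the dimension for Lipschitz maps.

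The second is whether a good generator predicts *equilibria*. Policy analysis requires the actions themselves and the constraints that bind. Goktas et al. give experimental evidence that their outputs are close to true equilibria. In the worst case, however, even doubly exponentially small exploitability does not imply this (Etessami and Yannakakis, 2010).

We answer both questions at high accuracy. The answers use a feature specific to amortization: one Lipschitz map must solve many neighboring instances at once.

### 1.1 Contributions

Our pseudo-games are smooth, concave in each player's own action, uniformly constraint-qualified, and randomly perturbed (Assumption 1). With $k$ constraints, let $\chi=1+\log(k+1)/\log\log\Lambda$.

1. **Low exploitability implies proximity** (Theorem 1). A Lipschitz generator rarely has exploitability at most $\varepsilon\le\Lambda^{-C\chi}$ without being within $\Lambda^{C}\sqrt\varepsilon$ of an exact GNE. Its output also identifies the binding constraints. If its Jacobian is Lipschitz too, inverse polynomial $\varepsilon$ suffices.

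2. **The exponent $\chi$ is necessary** (Theorem 2). In a perturbed quadratic $n$-player game, a polynomially Lipschitz generator can have exploitability $n^{-\Omega(\log n/\log\log n)}$ on 90% of instances while staying at constant distance from every equilibrium.

3. **One example suffices** (Theorem 3). Suppose that a Lipschitz generator has expected exploitability at most $\Lambda^{-C\chi^2}$. From its output on one random instance, a polynomial-time algorithm computes, with high probability, the equilibrium that it approximates on a fresh instance. The size of the generator is irrelevant.

These accuracies are far beyond those reported in current experiments, and we do not optimize exponents.

### 1.2 Additional Related Work

Duan et al. (2023) and Marris et al. (2022) learn solvers for normal-form games. Bemporad and Tatarenko (2026) learn GNE maps and prove that a continuous selection exists under strong variational stability. Hudson et al. (2026) prove convergence of amortized training on a fixed batch of monotone variational inequalities, under assumptions on the tangent kernel.

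Anderson (1986) shows by compactness that approximate solutions are near exact ones. Generic regularity goes back to Debreu (1970) and Harsanyi (1973). Quantitative results that control all solutions at once, such as Yomdin (1983) and Attias et al. (2025), lose factors exponential in the dimension. We control only the solutions that one Lipschitz map selects.

Continuation from a solved instance is classical (Morgan and Sommese, 1989), and Hruby et al. (2022) combine it with learning. What is new here is that the existence of an accurate generator makes continuation succeed in polynomial time, even across changes of active set. We borrow Kojima's (1980) form of the KKT conditions, the homotopy from the degree-theoretic proof of invariance of domain (Deimling, 1985), and the idea of counting steps by averaging along a random path (Beltrán and Pardo, 2011). Lemma 8 is in the spirit of the isolation lemmas of Beier and Vöcking (2006).

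## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean or operator norms unless indicated otherwise, and $y^\pm=\max(\pm y,0)$. A matrix $H$ is *$\kappa$-surjective* if $\|v^\top H\|\ge\kappa\|v\|$ for all $v$. Instances are indexed by $\theta$, drawn uniformly from $\Theta=[0,1]^D$. Running time counts real arithmetic operations and evaluations of the data and their first two derivatives.

### 2.2 Pseudo-Games

There are $n$ players, with action profile $a=(a_1,\dots,a_n)\in\mathbb R^p$ and payoffs $u_i(a;\theta)$. Each of $k$ constraints $g_c(a;\theta)\ge0$ belongs to one player. Let $\mathcal X_i(a_{-i};\theta)$ be the set of actions satisfying player $i$'s constraints. A pair $(a,\theta)$ with $\theta\in\Theta$ is *feasible* if all constraints hold. Its *exploitability* is

$$\varphi_\theta(a)=\sum_i\ \sup_{a_i'\in\mathcal X_i(a_{-i};\theta)}\big[u_i(a_i',a_{-i};\theta)-u_i(a;\theta)\big].$$

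We set $\varphi=\infty$ at infeasible pairs. A *GNE* is a profile with exploitability zero. A *generator* is a map $h:\Theta\to\mathbb R^p$.

Let $f=(\nabla_{a_i}u_i)_i$. Let $G$ be the $k\times p$ matrix whose row $c$ is the gradient of $g_c$ in its owner's action, padded with zeros.

**Assumption 1.** For some $\beta\ge1$:

1. *(Smoothness and concavity)* Each $u_i$ and $g_c$ is $C^3$ and concave in its owner's action. Its values and partial derivatives of order at most three are bounded by $\beta$ within distance $1/\beta$ of the feasible pairs.
2. *(Constraint qualification)* At each feasible pair, the rows of $G$ with $g_c\le1/\beta$ form a $1/\beta$-surjective matrix.
3. *(Noise)* The parameter splits as $\theta=(\theta^u,\theta^g)$. Payoffs depend on $\theta$ only through $\theta^u$, and $\partial f/\partial\theta^u$ is $1/\beta$-surjective at feasible pairs. Each constraint is either *private*, meaning a function of its owner's action alone, or *shifted*, meaning of the form $\bar g_c(a)+\sigma_c\theta^g_c$ with its own coordinate $\theta^g_c$ and $\sigma_c\ge1/\beta$.

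Small independent random linear terms in the payoffs provide the required payoff noise. A constraint shared by several players with one common right-hand side is not covered.

Given a Lipschitz bound $L$ and a failure probability $\delta\in(0,1)$, put

$$\Lambda=16+p+k+D+\beta+L+1/\delta,\qquad \chi=1+\frac{\log(k+1)}{\log\log\Lambda}.$$

### 2.3 Mathematical Preliminaries

A $K$-Lipschitz real function $\psi$ on a set $A$ extends to the $K$-Lipschitz function $\inf_{\theta'\in A}[\psi(\theta')+K\|\theta-\theta'\|]$ (McShane, 1934).

We also use two theorems from degree theory (Deimling, 1985, §4). By the *Borsuk–Ulam theorem*, a continuous map from a sphere in $\mathbb R^{r+1}$ to $\mathbb R^r$ agrees on some antipodal pair. By *Borsuk's theorem*, an odd continuous map from a centered ball in $\mathbb R^r$ to $\mathbb R^r$ that does not vanish on the boundary has odd degree at $0$.

## 3 Generators as Selections of KKT Points

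Let $d=p+k$. For $w=(a,y)\in\mathbb R^d$, define $x(w)=(a,\lambda,\nu)=(a,y^+,y^-)$. Thus $y_c$ encodes a multiplier when positive and a slack when negative. Put

$$\Psi(a,\lambda,\nu,\theta)=(f+G^\top\lambda,\ g-\nu),\qquad F(w,\theta)=\Psi(x(w),\theta).$$

By concavity, the action part of every zero of $F(\cdot,\theta)$ is a GNE. For a sign pattern $\pi$ of $y$, let $F_\pi$ be the smooth map obtained by replacing $x(\cdot)$ with its linear piece on that orthant.

**Definition 1.** Let $M\ge\max(16,d,D)$. An *$(M,\eta)$-selection* consists of an $M$-Lipschitz map $w=(a,y):\Theta\to\mathbb R^d$ and a Borel set $A\subseteq\Theta$ such that, for each $\theta\in A$:

- **(S1)** $\|F(w(\theta),\theta)\|\le\eta$.
- **(S2)** Within distance $1/M$ of $(x(w(\theta)),\theta)$, the map $\Psi$ is $C^2$ and its first two derivatives have norm at most $M$.
- **(S3)** At that point, $[\partial_a\Psi,\ \partial_{\nu_I}\Psi,\ \partial_\theta\Psi]$ is $1/M$-surjective, where $I=I(\theta)=\{c:y_c(\theta)\le-1/M\}$.

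Condition (S3) includes the parameter directions, so it does not assume that any instance is well conditioned.

Given $h$ and $\varepsilon$, let $A=\{\theta:\varphi_\theta(h(\theta))\le\varepsilon\}$. For $\theta\in A$, evaluate all data at $(h(\theta),\theta)$ and let $E(\theta)=\{c:g_c\le\sqrt\varepsilon\}$. Let $\hat\lambda$ minimize $\|f+G^\top\lambda\|$ over $\lambda\ge0$ supported on $E(\theta)$. Define $\hat w(\theta)=(h(\theta),\hat y)$, where $\hat y_c=\hat\lambda_c$ on $E(\theta)$ and $\hat y_c=-g_c$ elsewhere.

**Lemma 1 (From Exploitability to Selections).** There is an absolute constant $C_0\ge1$ such that the following holds with $M=\Lambda^{C_0}$. Under Assumption 1, let $h$ be $L$-Lipschitz, $0<\varepsilon\le M^{-4}$ and $\eta=M\sqrt\varepsilon$. Then there is an $(M,\eta)$-selection $(w,A)$ with action part $h$ and $\|w-\hat w\|\le\eta$ on $A$.

If $h$ also has an $L$-Lipschitz Jacobian, then for every cube $Q\subseteq\Theta$ of side $s\le1/M$, the map $x(w(\cdot))$ is within $M(s^2+\eta)$ of an affine map on $A\cap Q$.

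Proofs are deferred to the appendices.

## 4 Distance to Equilibrium and Sample Complexity

Throughout this section, $C$ is a sufficiently large absolute constant.

### 4.1 Distance Bounds

**Theorem 1 (Proximity to an Exact GNE).** Suppose that Assumption 1 holds, $h$ is $L$-Lipschitz, and $0<\varepsilon\le\Lambda^{-C\chi}$. With probability at least $1-\delta$, either $\varphi_\theta(h(\theta))>\varepsilon$, or there is an exact GNE $a^*(\theta)$ such that:

1. $\|h(\theta)-a^*(\theta)\|\le\Lambda^C\sqrt\varepsilon$;
2. the constraints that bind at $a^*(\theta)$ are exactly those in $E(\theta)$;
3. Newton's method for $F_\pi(\cdot,\theta)$, started at $\hat w(\theta)$ with $\pi$ its sign pattern, converges quadratically to a KKT point with action part $a^*(\theta)$.

If $h$ also has an $L$-Lipschitz Jacobian, then $\varepsilon\le\Lambda^{-C}$ suffices.

The generator need not be accurate on most instances. The theorem bounds the probability that it is accurate and misleading.

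**Theorem 2 (Tightness).** For all integers $b,\ell\ge1$ and all $\delta\in(0,1)$, there is a family of quadratic games with $n=2(b+1)^\ell$ players, action sets $[0,6]$, $p=D=n$ and $k=2n$, which satisfies Assumption 1 with $\beta=O(n)$. It has a generator with Lipschitz bound $L=11n^{5/2}(3/2)^b/\delta$ such that, with probability at least $1-\delta$,

$$\varphi_\theta(h(\theta))\le(2/3)^{2b\ell}\quad\text{and}\quad \|h(\theta)-a^*\|\ge2\ \text{ for every equilibrium }a^*.$$

**Remark 1.** Take $\delta=0.1$ and $(b+1)^\ell\le2^b$. Then $\Lambda=2^{\Theta(b)}$ and $\chi=\Theta(\ell)$, so the exploitability is $\Lambda^{-\Omega(\chi)}$. For the largest such $\ell$, we have $\Lambda=n^{O(1)}$. Hence, for polynomially bounded data, the threshold in Theorem 1 is $n^{-\Theta(\log n/\log\log n)}$. The case $\ell=1$ shows that without a Lipschitz bound even exploitability $2^{-\Omega(n)}$ can be misleading.

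### 4.2 Learning Algorithm

Fix a large absolute constant $C_1$. Let $R=M^{C_1}$ and $b=\lfloor\frac14\log_3R\rfloor$, and let $\ell$ be the least positive integer with $b^\ell>k$. Since $b\ge\log\Lambda$, we have $\ell\le\chi$. Put

$$t=R^{-\ell-20},\qquad \tau=t/R^2,\qquad q=12(\ell+20),\qquad N=\lceil R/\tau\rceil.$$

The *margin* of $z=(a,y)$ is $m(z)=\min\{1/R,\min_c|y_c|\}$.

**Algorithm 1 (Continuation from One Example).**

**Inputs:** an example $(\theta^0,h(\theta^0))$, an instance $\theta$, the numbers $\Lambda$ and $\varepsilon$, and a precision $\zeta\le1/4$.

1. Join $\theta^0$ to $\theta$ by changing one coordinate at a time. Cut each of the $D$ segments into $N$ equal parts. This implicitly defines points $\vartheta_0,\dots,\vartheta_{DN}$.
2. Set $z=\hat w(\theta^0)$ and $i=0$.
3. While $i<DN$, take one of the following steps.
   - **Long step, if $m(z)>3t$.** Set $i\leftarrow\min\{DN,\ i+\lfloor m(z)N/R\rfloor\}$. Update $z$ by $\lceil\log_2(1/t)\rceil$ Newton iterations for $F_\pi(\cdot,\vartheta_i)$, where $\pi$ is the sign pattern of $z$ at the start of the step.
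   - **Short step, otherwise.** Set $i\leftarrow i+1$. Replace $z$ by a point $z'$ that minimizes, to within $t^2$,
   $$\|\Psi(x(z),\vartheta_i)+\partial_x\Psi(x(z),\vartheta_i)(x(z')-x(z))\|\quad\text{over }\|z'-z\|_\infty\le\tau.$$
   This takes one convex box-constrained least-squares problem for each orthant of $y$ that meets the box.
4. Apply $O(\log\log(1/\zeta))$ further Newton iterations with the current sign pattern, and return the action part of $z$.

The algorithm aborts if it exceeds $R^{10}$ steps or if a box meets more than $2^q$ orthants.

### 4.3 Sample and Time Bounds

**Theorem 3 (Learning from One Example).** Suppose that Assumption 1 holds, $h$ is $L$-Lipschitz, and
$$\mathbb E\,\varphi_\theta(h(\theta))\le\varepsilon^2,\qquad 0<\varepsilon\le\Lambda^{-C\chi^2}.$$
Let $\theta^0,\theta$ be independent and uniform. Algorithm 1 runs in time $\Lambda^{O(1)}\log\log(1/\zeta)$. With probability at least $1-\delta$, its output is within $\zeta$ of an exact GNE $a^*(\theta)$ satisfying $\|a^*(\theta)-h(\theta)\|\le\Lambda^C\sqrt\varepsilon$.

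The running time is polynomial for every $k$. The required accuracy is also polynomial when $k$ is at most polylogarithmic in $\Lambda$.

**Remark 2.** Some relation between accuracy and $L$ is needed to reproduce a generator's choices. The game $u_i=a_i(2a_{-i}-1+\theta_i/2)$ on $[0,1]^2$ always has the equilibria $(0,0)$ and $(1,1)$. Add $D-2$ unused parameters, and choose between these equilibria arbitrarily on each of the $2^D$ subcubes of side $1/2$. Interpolating near the dividing hyperplanes gives $L$-Lipschitz generators with expected exploitability $O(D/L)$. For $L\gg D$, predicting them takes $\Omega(2^D)$ examples.

## 5 Applications

### 5.1 Normal-form Games

Take a normal-form game with payoffs in $[0,1]$, and add independent uniform noise of width $\sigma\le1$ to each of its $D$ payoff entries. Represent each mixed strategy by all but its last coordinate.

The simplex constraints are private and satisfy the constraint qualification. The derivative of $f_{ij}$ with respect to player $i$'s payoffs for action $j$ is $\sigma$ times a probability vector, and no other component of $f$ depends on these entries. So $\partial f/\partial\theta$ is $\sigma/\sqrt D$-surjective. Theorems 1 and 3 therefore apply with $\beta=\mathrm{poly}(D,1/\sigma)$.

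### 5.2 Arrow-Debreu Exchange Economies

Consider an economy with $p+1$ goods in which consumers exhaust their budgets. Normalize the last price to one, and let $a\in\mathbb R^p_{++}$ list the others. Let the endowment entries be independent and uniform on intervals of length at least $1/\beta$, parameterized by $\theta$. Write $Z(a,\theta)$ for the excess demand for the first $p$ goods.

**Corollary 1.** Let $h$ be an $L$-Lipschitz price generator with values in $(0,\beta]^p$. Suppose that $Z$ is $C^2$, with first and second partial derivatives bounded by $\beta$, within distance $1/\beta$ of the graph of $h$. Then Theorems 1 and 3 hold for competitive equilibrium prices, with $\Psi=Z$, $\varphi=\|Z\|^2$, $k=0$ and $\chi=1$.

No substitutability is required. The smoothness condition holds with polynomial $\beta$ for CES exponents in any fixed compact subset of $(-\infty,1)$, provided that endowments, predicted prices and reciprocal prices are polynomially bounded.

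## 6 Conclusion

Under Assumption 1, a sufficiently accurate Lipschitz generator tracks exact equilibria, and one of its outputs is enough to recover them in polynomial time. In this regime, amortization can save more than polynomial time only by finding the first solution.

Theorem 2 concerns exploitability on most instances, rather than in expectation. It remains open whether inverse polynomial *expected* exploitability suffices in Theorem 3 for arbitrary $k$. Shared constraints, whose equilibria need not be isolated, are also open.

## Appendix A. Omitted Results and Proofs

We write $X\lesssim Y$ if $X\le M^{O(1)}Y$, with an absolute exponent independent of $C_1$. There are finitely many such estimates, so we choose $C_1$ last, making every hidden factor at most $R^{1/10}$. In Section A.1, the hidden factors are instead $\Lambda^{O(1)}$, with exponents independent of $C_0$.

### A.1 Proof of Lemma 1

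We may assume that $A$ is nonempty. Put $e=\sqrt\varepsilon$.

*Small residual.* Fix $\theta\in A$ and let $r=f+G^\top\hat\lambda$. Optimality of $\hat\lambda$ gives $\|r\|\le\|f\|$, $G_Er\ge0$, and $f_i\cdot r_i=\|r_i\|^2$ for each player. By Assumption 1.2, $\|\hat\lambda\|\lesssim1$, and there is a vector $z$ with $G_Ez=\mathbf 1$ and $\|z\|\lesssim1$.

If $r_i\ne0$, let player $i$ move by
$$s\,r_i/\|r_i\|+2p\beta s^2z_i,$$
where $s=e/\Lambda^{O(1)}$ is small enough that the move has length at most $2s$ and changes each constraint by at most $e$. Her constraints outside $E$ remain satisfied. So do those in $E$, since the term $2p\beta s^2$ dominates the Taylor remainder.

Her gain is at least $s\|r_i\|-\Lambda^{O(1)}s^2$ and at most $\varepsilon$. Hence $\|r\|\lesssim e$, and $\|F(\hat w(\theta),\theta)\|\lesssim e$.

*Lipschitz extension.* Let $\theta,\theta'\in A$ be within a sufficiently small distance $\Lambda^{-O(1)}$. Both multiplier vectors are then supported on constraints with slack at most $1/\beta$ at $\theta$. Using primes for values at $\theta'$,

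$$G^\top(\hat\lambda'-\hat\lambda)=(r'-r)-(f'-f)-(G'-G)^\top\hat\lambda'. \tag{1}$$

Assumption 1.2 now gives $\|\hat y'-\hat y\|\le K(\|\theta'-\theta\|+e)$ with $K\lesssim1$. Since $\|\hat y\|\lesssim1$, this holds for all pairs in $A$ after enlarging $K$. Define
$$y_c(\theta)=\inf_{\theta'\in A}\big[\hat y_c(\theta')+K\|\theta-\theta'\|\big].$$
This function is $K$-Lipschitz and within $Ke$ of $\hat y_c$ on $A$. Thus $w=(h,y)$ satisfies (S1) and (S2).

*Condition (S3).* Let $v=(v^f,v^g)$, and let $\rho$ be the norm of its product with the matrix in (S3). The $\theta^u$ columns give $\|v^f\|\lesssim\rho$. The $\theta^g$ columns give $|v^g_c|\lesssim\rho$ for shifted constraints, and the $\nu_I$ columns give the same for $c\in I$.

The remaining constraints are private and have slack at most $3/M\le1/\beta$. Their full gradients are rows of $G$. The $a$ columns and Assumption 1.2 bound their entries of $v$ in the same way. So $\|v\|\lesssim\rho$.

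*Smooth generators.* On $Q$, the maps $h,f,g,G$ along the graph of $h$ are affine up to error $\lesssim s^2$. Fix $\theta\in A\cap Q$ in (1). Replacing the final $\hat\lambda'$ by $\hat\lambda$ costs $\lesssim s(s+e)$. Applying a left inverse on the nearly active rows shows that $\hat\lambda'$ is affine in $\theta'\in A\cap Q$ up to error $\lesssim s^2+e$. Finally, $x(w)$ differs from $(h,\hat\lambda,g)$ by $\lesssim e$ on $A$. ∎

### A.2 Proof of Theorem 1

From now on, $(w,A)$ is any $(M,\eta)$-selection with $\eta\le t^2$ and $M\ge1/\delta$. The idea is that a degenerate solution cannot respond to every direction of the noise. Locally, it can therefore serve only a thin set of instances.

**Lemma 2 (Coordinate Selection).** If a $j\times D$ matrix $H$ is $\kappa$-surjective, then some set $S$ of $j$ columns satisfies $\|H_S^{-1}\|\le D/\kappa$. Consequently, for any $z$, the set $\{\theta:\|H\theta-z\|\le e\}$ occupies at most a fraction $(2De/(\kappa s))^j$ of any cube of side $s$.

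*Proof.* Choose $S$ to maximize $|\det H_S|$. By Cramer's rule, $H=H_SW$ with all entries of $W$ bounded by one. Hence $\|W\|\le D$, and $H_S$ is $\kappa/D$-surjective. Once the coordinates outside $S$ are fixed, $\theta_S$ is confined to a ball of radius $De/\kappa$. ∎

A *pattern* $\pi\in\{+,-,0\}^k$ *selects* all coordinates of $a$, the coordinates $\lambda_c$ with $\pi_c=+$, and the coordinates $\nu_c$ with $\pi_c=-$. Let $J_\pi$ consist of the selected columns of $\partial_x\Psi$, with the $\nu$ columns negated, and let $B=\partial_\theta\Psi$. If $\pi$ has $j$ zeros, then $J_\pi$ has $d-j$ columns.

Let $\#_r(\theta)$ be the number of $c$ with $|y_c(\theta)|\le r$. When $\#_t(\theta)=0$, write $J(\theta)$ for the square matrix given by the sign pattern of $y(\theta)$.

**Lemma 3 (Thin Sets).** Let $Q\subseteq\Theta$ be a cube of side $s\le1/R$, and let $\theta_0\in A\cap Q$. Let $\pi$ be negative on $I(\theta_0)$, and evaluate derivatives at $\theta_0$. Suppose that $V$ has $j$ orthonormal rows and $\|VJ_\pi\|\le\kappa\le1/(2M)$. The points of $A\cap Q$ at which all unselected coordinates of $x(w(\theta))$ are at most $e$ occupy a fraction of $Q$ at most
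$$\Big(M^{O(1)}\big[\kappa+s+(e+\eta)/s\big]\Big)^j.$$

*Proof.* For two such points $\theta,\theta_1$, expand $\Psi$ about $(x(w(\theta_0)),\theta_0)$, subtract, and multiply by $V$. This gives
$$\|VB(\theta-\theta_1)\|\lesssim\kappa s+e+\eta+s^2.$$
By (S3), $VB$ is $1/(2M)$-surjective. Apply Lemma 2. ∎

Below, *partitioning at scale $s$* means cutting $\Theta$ into congruent cubes with side in $[s/2,s]$.

**Lemma 4 (Few Nearly Degenerate Constraints).** For every integer $j_0\ge1$,
$$\Pr[\theta\in A,\ \#_t(\theta)\ge j_0]\le2\ell R^{-j_0/4}.$$

*Proof.* Suppose that $\#_t\ge j_0$. Since $b^\ell>k$, some $r\in\{t,tR,\dots,tR^{\ell-1}\}$ satisfies $\#_{Rr}\le b\,\#_r$. It suffices to show, for each such $r$ and each $j\ge j_0$, that
$$\Pr[\theta\in A,\ \#_r=j,\ \#_{Rr}\le bj]\le R^{-j/4}. \tag{2}$$

Partition at scale $Rr/(2M^2)$, so that $w$ varies by at most $Rr/2$ on each cube. Take a cube $Q$ containing a point $\theta_0$ of the event. The set $K=\{c:|y_c(\theta_0)|\le Rr\}$ has at most $bj$ elements and is disjoint from $I(\theta_0)$. Outside $K$, each $y_c$ has constant sign and absolute value greater than $r$ on $Q$.

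Assign to each point of the event in $Q$ the pattern that is zero where $|y_c|\le r$ and equals the sign of $y_c$ elsewhere. At most $3^{bj}\le R^{j/4}$ patterns occur, and each has $j$ zeros. For each one, choose $V$ with $j$ orthonormal rows and $VJ_\pi=0$. Lemma 3, with $e=r$, bounds its fraction of $Q$ by $(M^{O(1)}/R)^j\le R^{-j/2}$. This proves (2). ∎

**Lemma 5 (Newton Correction).** Let $\theta\in A$ satisfy $\#_t(\theta)=0$ and $\sigma_{\min}(J(\theta))\ge\kappa$, where $1/R\le\kappa\le1$. Let $\pi$ be the sign pattern of $y(\theta)$. Then $F(\cdot,\theta)$ has a zero $w^*$ with strict sign pattern $\pi$ and $\|w^*-w(\theta)\|\le2\eta/\kappa$. From any point within $\kappa/(8M)$ of $w(\theta)$, Newton's method for $F_\pi$ converges quadratically to $w^*$, dividing the error by at least four at each iteration.

*Proof.* On the ball of radius $\kappa/(2M)$ about $w(\theta)$, the map $z\mapsto z-J(\theta)^{-1}F_\pi(z,\theta)$ is a $1/2$-contraction. It moves the center by at most $\eta/\kappa$. So it has a fixed point within $2\eta/\kappa\le2Rt^2<t$ of the center, and this point has the same signs.

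On the same ball, Newton errors satisfy $e_{i+1}\le(M/\kappa)e_i^2$. The initial error is at most $\kappa/(4M)$, so the iterates stay in the ball and converge as claimed. ∎

*Proof of Theorem 1.* Since $\ell\le\chi$, Lemma 1 supplies a selection with $\eta\le t^2$. Lemma 4 gives $\Pr[\theta\in A,\ \#_t\ge1]\le\delta/2$.

Next, partition at scale $t/(2M^2)$. Suppose that a cube $Q$ contains $\theta_0\in A$ with $\#_t(\theta_0)=0$ and $\sigma_{\min}(J(\theta_0))<1/R$. The sign pattern is constant on $Q$. Apply Lemma 3 with $e=0$, $\kappa=1/R$, and $V$ a left singular vector for the least singular value. It shows that $A$ occupies a fraction $\lesssim1/R$ of $Q$. These cubes therefore contribute probability at most $\delta/2$.

At every remaining $\theta\in A$, Lemma 5 applies with $\kappa=1/R$. Because $\|\hat w-w\|\le\eta$, the points $\hat w(\theta)$, $w(\theta)$ and $w^*$ have the same strict signs. All three conclusions follow.

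*Smooth generators.* Now use $t=R^{-20}$. Only the bound on $\Pr[\theta\in A,\ \#_t\ge1]$ needs a new proof.

Partition at scale $\sqrt t$. On each cube $Q$, Lemma 1 approximates $x(w(\cdot))$ on $A\cap Q$ by an affine map with error $\lesssim t$. Call a coordinate of $(\lambda,\nu)$ *steep* if its affine approximation has gradient norm greater than $t^{1/4}$. By Lemma 2, the points of $A\cap Q$ at which some steep coordinate is at most $t$ occupy a fraction $\lesssim t^{1/4}$.

Suppose that some other point $\theta_0\in A\cap Q$ has $|y_c(\theta_0)|\le t$. Take the pattern that is zero at $c$ and agrees with the signs of $y(\theta_0)$ elsewhere. No unselected coordinate is steep, so all of them are $\lesssim t^{3/4}$ throughout $A\cap Q$. Lemma 3, with $j=1$ and $\kappa=0$, shows that $A$ itself occupies a fraction $\lesssim t^{1/4}$ of $Q$.

Thus $\Pr[\theta\in A,\ \#_t\ge1]\lesssim t^{1/4}$, which is at most $\delta/2$. ∎

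### A.3 Proof of Theorem 3

We first show that the generator's solution is locally unique, up to a small error, even where the active set changes. We then use this to show that the path spends little time near such changes.

Markov's inequality gives $\Pr[\theta\notin A]\le\varepsilon$. Since $t^{3q+3}=\Lambda^{-O(\chi^2)}$, we have a selection with
$$\eta\le t^2,\qquad \Pr[\theta\notin A]\le t^{3q+3}.$$

Call $\theta$ *good* if $\theta\in A$, $\#_t(\theta)<q$, and every point of $\Theta$ that differs from $\theta$ in at most $q$ coordinates is at distance at most $t^2$ from $A$. Then
$$\Pr[\theta\text{ is not good}]\lesssim t^3. \tag{3}$$

Indeed, Lemma 4 handles the second condition. If the third fails, then some coordinate slice through $\theta$, of dimension at most $q$, contains a cube of side $t^2/M$ that misses $A$. By Fubini's theorem, Markov's inequality and a union bound, this has probability at most $(D+1)^q(M/t^2)^q\,t^{3q+3}\le t^3$.

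**Lemma 6 (Local Uniqueness).** Let $\theta$ be good and at distance at least $t$ from $\partial\Theta$.

1. If $\#_t(\theta)=0$, then $\sigma_{\min}(J(\theta))\gtrsim1$.
2. If $\|z-w(\theta)\|\le t/R$, then $\|z-w(\theta)\|\lesssim\|F(z,\theta)\|+t^2$.

*Proof.* Let $K=\{c:|y_c(\theta)|\le t\}$ and $r=|K|<q$. Let $J=J_\pi$, where $\pi$ is zero on $K$ and has the signs of $y(\theta)$ elsewhere. Split a displacement of $w$ as $\Delta=(\Delta',\Delta_K)$. For $\|\Delta\|,\|u\|\le t$, Taylor's theorem gives
$$\|F(w(\theta)+\Delta,\theta+u)-J\Delta'-H(\Delta_K)-Bu\|\lesssim t^2. \tag{4}$$
Here $H$ is the $M$-Lipschitz piecewise affine map that collects the contributions of $\lambda_K$ and $\nu_K$.

Put $\Delta(u)=w(\theta+u)-w(\theta)$. If $\|u\|\le t/M$ and $u$ has at most $q$ nonzero entries, goodness and (4) give
$$\|J\Delta'(u)+H(\Delta_K(u))+Bu\|\lesssim t^2. \tag{5}$$

*Step 1: $J$ is injective, with least singular value $\kappa\gtrsim1$.* We may suppose that $\kappa\le1/(2M)$. There is a matrix $V$ with $r+1$ orthonormal rows and $\|VJ\|\le\kappa$. By (S3) and Lemma 2, there is a set $S$ of $r+1$ coordinates such that $\|VBu\|\gtrsim\|u\|$ on $\mathbb R^S$.

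The Borsuk–Ulam theorem gives $u\in\mathbb R^S$ with $\|u\|=t/M$ and $\Delta_K(u)=\Delta_K(-u)$. Subtract the two instances of (5) and apply $V$. The result is $t\lesssim\kappa t+t^2$, so $\kappa\gtrsim1$. This proves part 1. If $r=0$, part 2 now follows from (4), so assume that $r\ge1$.

*Step 2: $\Delta_K$ takes every value of norm at most $t/R$.* Now choose $V$ with $r$ orthonormal rows and $VJ=0$, and a corresponding set $S$ of $r$ coordinates. On the ball of radius $t/M$ in $\mathbb R^S$, (5) gives
$$\|u-u'\|\lesssim\|\Delta_K(u)-\Delta_K(u')\|+t^2.$$
Consider the homotopy
$$u\longmapsto\Delta_K\Big(\frac{u}{1+s}\Big)-\Delta_K\Big(\frac{-su}{1+s}\Big),\qquad s\in[0,1].$$
Its two arguments differ by $u$. On the boundary sphere its norm is therefore $\gtrsim t$, and so exceeds $t/R$. It joins $\Delta_K$ to an odd map. By Borsuk's theorem, $\Delta_K$ has nonzero degree at every point of norm at most $t/R$.

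*Step 3: the error bound.* Write $z=w(\theta)+\tilde\Delta$ and $\rho=\|F(z,\theta)\|+t^2$. By Step 2, choose $u$ with $\Delta_K(u)=\tilde\Delta_K$. Then (4) and (5) give
$$\|J(\Delta'(u)-\tilde\Delta')+Bu\|\lesssim\rho.$$
Applying $V$ yields $\|u\|\lesssim\rho$. Step 1 then gives $\|\Delta'(u)-\tilde\Delta'\|\lesssim\rho$. Since $\|\Delta(u)\|\le M\|u\|$, we obtain $\|\tilde\Delta\|\lesssim\rho$. ∎

Let $\Theta^\circ=[1/R,1-1/R]^D$.

**Lemma 7 (Tracking).** If all $\vartheta_i$ are good and lie in $\Theta^\circ$, then Algorithm 1 maintains $\|z-w(\vartheta_i)\|\le\tau/4$, and no box meets more than $2^q$ orthants.

*Proof.* The bound holds initially by Lemma 1. Consecutive path points are at distance at most $1/N\le\tau/R$.

In a short step, the new target $w(\vartheta_i)$ is within $\tau/2$ of $z$, so it lies in the box. On the box, the objective differs from $\|F(\cdot,\vartheta_i)\|$ by $\lesssim\tau^2$. The chosen point therefore has residual $\lesssim t^2$, and it lies within $t/R$ of the target. By Lemma 6, its error is $\lesssim t^2$, and so at most $\tau/4$. A coordinate that can vanish in the box has $|y_c(\vartheta_i)|\le t$, and there are fewer than $q$ such coordinates.

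In a long step with margin $m$, every path point passed satisfies
$$\|z-w(\vartheta_j)\|\le\tau/4+Mm/R\le m/2. \tag{6}$$
So the new target has the signs of $z$ and margin greater than $t$. Its Jacobian has least singular value $\gtrsim1$ by Lemma 6. The middle expression in (6) is $\lesssim R^{-2}$, so Lemma 5 applies. After the Newton iterations, the error is again $\lesssim t^2$. ∎

**Lemma 8 (Isolation).** For every $r\ge t$,
$$\Pr[\theta\in A\cap\Theta^\circ,\ m(w(\theta))\le r]\le R^4r.$$

*Proof.* We may assume that $r<R^{-4}$. Fix a constraint $c$ and a sign $\sigma$, and let
$$U=\{\theta\in A\cap\Theta^\circ:0\le\sigma y_c(\theta)\le r\}.$$
Take a grid of cubes of side $R^{-2}$. Call a point *deep* if it is at distance at least $R^{-2}/(4D)$ from the faces of its cube. By averaging over translations of the grid, we may assume that at least half of $U$, by volume, is deep.

*A direction that increases $\sigma y_c$.* Fix a cube $Q$ and a point $\theta_0\in U\cap Q$. Note that $Q\subseteq\Theta$ and $c\notin I(\theta_0)$. Consider the column of $\partial_x\Psi$ for $\lambda_c$ if $\sigma=+$, or for $\nu_c$ if $\sigma=-$. By (S3), it can be canceled using the $a$, $\nu_I$ and $\theta$ columns.

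This gives displacements $\xi$ of $w$ and $v$ of $\theta$, of norm $\lesssim1$, with the following properties. The displacement $\xi$ raises $\sigma y_c$ at unit rate and changes no other coordinate of $y$ outside $I$. The derivative of $\Psi$ at $\theta_0$ in the corresponding direction is zero.

For a deep point $\theta\in U\cap Q$, consider
$$\theta^i=\theta+i\tau v,\qquad 0\le i\le n_0=\lfloor R^{-3}/\tau\rfloor.$$
These points stay in $Q$. Suppose that all of them are good and that $\sigma y_c(\theta^i)\ge0$. Put $z=w(\theta^i)+\tau\xi$. The coordinates in $I$ remain negative, so $x(\cdot)$ is affine on the segment from $w(\theta^i)$ to $z$. By (S2),
$$\|F(z,\theta^{i+1})\|\lesssim t^2+\tau R^{-2}.$$
Also $\|z-w(\theta^{i+1})\|\lesssim\tau$, so Lemma 6 applies and improves this distance to at most $\tau/2$. By induction,
$$\sigma y_c(\theta^i)\ge i\tau/2. \tag{7}$$

*Counting.* Let $U_Q$ be the set of deep points of $U\cap Q$ whose entire progression is good, and put $n_1=\lceil3r/\tau\rceil$. By (7), the translates $U_Q+jn_1\tau v$, for $0\le j\le n_0/n_1$, are disjoint subsets of $Q$. Hence
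$$\mathrm{vol}(U_Q)\le8R^3r\,\mathrm{vol}(Q).$$
The other deep points of $U\cap Q$ have volume at most $n_0+1$ times the volume of the non-good part of $Q$. Summing over cubes and using (3) gives $\mathrm{vol}(U)\lesssim R^3r+t^2$. Finally, sum over the $2k$ choices of $(c,\sigma)$. ∎

*Proof of Theorem 3.* Each path point has density at most two. Its coordinates are independent, and all are uniform except possibly one, which is a convex combination of two independent uniform variables. By (3) and a union bound, all $DN+1$ path points are good except with probability $\lesssim R^3t^2$. The whole path lies in $\Theta^\circ$ except with probability at most $4D/R$. Lemma 7 then applies.

To count steps, give index $j$ the weight
$$\omega_j=\frac{\mathbf 1[\vartheta_j\in A\cap\Theta^\circ]}{N\max\{m(w(\vartheta_j)),t\}}.$$
A short step arrives at an index of margin at most $4t$, and hence of weight at least $1/(8R^3)$. A long step of margin $m$, other than the last step, passes at least $mN/(2R)$ indices. By (6), each has weight at least $1/(2mN)$. The number of steps is therefore at most $1+8R^3\sum_j\omega_j$.

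Lemma 8, summed over dyadic values of $r$, gives $\mathbb E\omega_j=O(R^4\log(1/t)/N)$. So our bound on the number of steps has expectation at most $R^9$. It exceeds $R^{10}$ with probability at most $1/R$.

By Lemma 4, the endpoint has $\#_t(\theta)=0$ except with additional probability $2\ell R^{-1/4}$. Lemmas 6 and 5 then show that the final iterations converge quadratically to a zero of $F(\cdot,\theta)$ at distance $\lesssim\eta$ from $w(\theta)$. The total failure probability is $\lesssim R^{-1/4}$, and hence at most $\delta$.

Finally, $q=O(1+\log(k+1))$, so $2^q$ is polynomial. Each convex subproblem, including the initial computation of $\hat\lambda$, is needed only to accuracy $t^2$. The ellipsoid method achieves this in time polynomial in $d$ and $\log(1/t)$. ∎

### A.4 Proof of Corollary 1

Take $w=\hat w=h$ and $A=\{\theta:\|Z(h(\theta),\theta)\|\le\sqrt\varepsilon\}$. Conditions (S1) and (S2) are immediate.

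For (S3), take $v\in\mathbb R^p$ and move one consumer's endowment in the direction $(v,-a\cdot v)$. No income changes, so the derivative of $Z$ in this direction is $-v$. The corresponding direction of $\theta$ has norm $\lesssim\|v\|$. Hence $\|v^\top\partial_\theta Z\|\gtrsim\|v\|$.

Sections A.2 and A.3 now apply to this selection. By Walras' law, a zero of $Z$ also clears the last market. ∎

## Appendix B. Low Exploitability Far from Equilibrium

We prove Theorem 2, using notation local to this appendix. The generator will cancel noise by choosing among the many exact equilibria of auxiliary players.

Let $\gamma=2/3$. Each player $j$ has an action in $[0,6]$, her own coordinate $\theta_j$, and payoff $-\frac12(a_j-T_j)^2$. Her *target* $T_j$ is affine in $\theta_j$ and the other players' actions. Her best response is $T_j$ clipped to $[0,6]$.

**Construction.** Put $t_i=4\gamma^{b(i-1)}$. A *canceler of depth $j$* consists of units $r=1,\dots,bj$, where unit $r$ has *level* $\lceil r/b\rceil$. A unit of level $i$ contains two players $x,y$ and its own canceler of depth $i-1$, whose output we call $O'$. Their targets are
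$$T_y=x+\theta_y/4,\qquad T_x=2y+\theta_x/2-1-t_i+O'.$$
The *output* of a canceler is
$$O=\sum_r\gamma^rx_r/t_{\lceil r/b\rceil}.$$
It is zero at depth zero, and its coefficients on each level sum to at most $1/2$.

The game consists of a canceler of depth $\ell$, with output $O$, and two root players with targets
$$T_{y_0}=x_0+\theta_{y_0}/2,\qquad T_{x_0}=y_0+\theta_{x_0}/2-1+O.$$

If $U_j$ counts all units nested in a canceler of depth $j$, then $U_j=U_{j-1}+b(1+U_{j-1})$. So there are $n=2U_\ell+2=2(b+1)^\ell$ players. Assumption 1 holds with $\beta=O(\ell^2)=O(n)$.

The *signal* of a pair $(x,y)$, including the root pair, is $s=1-(\theta_x+\theta_y)/2$. It lies in $[0,1]$ and has density at most two.

**Low exploitability.** We claim that, given any $s\in[0,1]$, a canceler of depth $j$ has an exact equilibrium with
$$0\le s-O<\tfrac43\gamma^{bj}. \tag{8}$$

This is clear for $j=0$. For the inductive step, in each unit of level $i$, apply (8) to its own canceler and its own signal $s'$. Set $y=x+\theta_y/4$. Then
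$$T_x=2x-\alpha,\qquad \alpha=t_i+s'-O'\in[t_i,\tfrac43t_i).$$
Both $x=0$ ("off") and $x=\alpha$ ("on") are equilibria of the pair, with all actions in $[0,6]$. Switching unit $r$ on adds a weight $W_r\in[\gamma^r,\frac43\gamma^r)$ to the output.

Choose greedily. Start with remainder $\rho_0=s$. Switch unit $r$ on, and subtract $W_r$, exactly when its *gap* $\rho_{r-1}-W_r$ is nonnegative. Since $\rho_0<2W_1$ and $W_r<2W_{r+1}$, induction gives $0\le\rho_r<W_r$. This proves (8).

Apply (8) to the root signal $s_0$, and play $x_0=3$ and $y_0=3+\theta_{y_0}/2$. Only $x_0$ has regret, and it equals $\frac12(s_0-O)^2\le\gamma^{2b\ell}$.

**Distance to equilibrium.** For fixed parameters, every canceler has finitely many equilibria. Indeed, given $O'$, a unit's equilibria are the fixed points of a piecewise affine function of $x$ with slopes $0$ and $2$. There are finitely many, and the claim follows by induction.

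The payoffs in the root's canceler do not involve the root players or their parameters. So, almost surely, none of its equilibria has $O=s_0$. But an equilibrium with $x_0,y_0\in(0,6)$ requires $O=s_0$. Almost surely, then, every equilibrium has $x_0$ or $y_0$ in $\{0,6\}$, and is at distance at least two from our profile.

**Most decisions have a margin.** Call $\theta$ *safe* if the gap of every unit of level $i$ has absolute value greater than $m_i=\delta\gamma^{bi}/(4n)$.

Consider unit $r$, of level $i$, in some canceler. Condition on all parameters inside that canceler. This fixes its weights and leaves its input signal $s$ with density at most two. The first $r-1$ decisions partition $[0,1]$ into intervals, on each of which $\rho_{r-1}$ is the distance from $s$ to the left endpoint.

The gap can lie in $[-m_i,m_i]$ only in intervals of length at least $W_r/2$. There are at most $2/W_r$ of these, and each contributes length at most $2m_i$. The probability is therefore at most $8m_i/W_r\le2\delta/n$. There are fewer than $n/2$ units, so $\theta$ is safe with probability at least $1-\delta$.

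**Lipschitz bound.** With all decisions frozen, every action and every gap is affine in $\theta$. Let $S_i$ be the largest $\ell_1$ norm of the gradient of a level-$i$ value $\alpha$. Then $S_i\le1+\frac12\sum_{j<i}S_j$, so $S_i\le2^{i-1}$. It follows that all these affine functions are $n$-Lipschitz.

Take two safe points at distance $\rho$. If their decisions agree, each action differs by at most $n\rho$. Otherwise, let $i$ be the lowest level with a disagreement, and take a level-$i$ unit that is the first to disagree in its canceler. Its gap is given by the same affine function at both points and has opposite signs there. Hence $n\rho\ge2m_i$.

Root actions and actions below level $i$ differ by at most $n\rho$. Every other action differs by at most
$$\tfrac43t_i+\rho/4\le11\,n^2\gamma^{-b}\rho/\delta.$$
Extend each coordinate from the safe set by McShane's formula, and clip it to $[0,6]$. The resulting generator agrees with our profile on the safe set and has Lipschitz constant at most $11n^{5/2}(3/2)^b/\delta$. ∎
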